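# The Computational Price of the Update Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which of the Katsuno-Mendelzon postulates an agent can afford when it receives a long sequence of small updates and answers only small queries. We show that no operator satisfying all of the postulates is feasible, provided that an update by a single literal leaves the other atoms alone. For every such operator on $n$ atoms, following the literal consequences of an arbitrary knowledge base through updates by clauses of at most three literals takes $2^{\Omega(n)}$ bits of memory. This bound is unconditional and holds for every representation. The associated inference problem is coNP-hard under randomized Turing reductions, even when the agent starts with no beliefs.

We then find the exact boundary for operators that satisfy **U1**, **U3** and **U8**, change only the atoms mentioned in the update, and are invariant under renaming of literals. There are exactly two maximal sets of postulates compatible with polynomial memory. If $\mathrm{P}\neq\mathrm{NP}$, the same two are maximal for polynomial time. They are the sets satisfied by the compositional operator of Delgrande, Jin, and Pelletier and by its prime implicant variant.

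## 1. Introduction

An agent in a changing world updates its beliefs many times. Each update typically concerns a few facts, and so does each question put to the agent. Katsuno and Mendelzon (1992) proposed eight postulates, **U1**–**U8**, as the standard for such updates. The postulates admit a vast range of operators, since each world may have its own ordering of the others. The familiar operators are computationally hard, but one might hope that a better choice of orderings would give a practical one.

Delgrande, Jin, and Pelletier (2008) sought a practical operator in another way, by recursion on the update formula. Their *compositional* operator satisfies **U1**, **U3**, **U5**, **U7** and **U8**. When they restored irrelevance of syntax (**U4**) by passing to prime implicants, they lost **U7**. This raises the question of whether the losses are defects of their construction, or whether any practical operator must suffer them.

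We show that, under mild conditions, the losses are forced. Throughout, an update operator is assumed to satisfy **U1**, **U3** and **U8**. There are two main results.

The first is an impossibility theorem. Take any operator that satisfies **U4** and **U5**, and for which an update by a literal changes no other atom. Restrict updates to clauses of at most three literals, and queries to single literals. An agent that must handle every initial knowledge base then needs $2^{\Omega(n)}$ bits, while a list of all models takes only $2^n$. Moreover, even from the empty knowledge base, queries cannot be answered in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The operator may be uncomputable, may favour some atoms over others, and may let its preferences depend on the entire world.

The second is a classification. Consider operators that change only the atoms mentioned in the update and are invariant under renaming of literals. The maximal sets of postulates compatible with polynomial memory are

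$$\{\mathbf{U1},\mathbf{U3},\mathbf{U5},\mathbf{U7},\mathbf{U8}\}\qquad\text{and}\qquad\{\mathbf{U1},\mathbf{U3},\mathbf{U4},\mathbf{U8}\}.$$

If $\mathrm{P}\ne\mathrm{NP}$, the same holds for polynomial time. The compositional operator attains the first set and its prime implicant variant the second. The second is also the set that Herzig and Rifi (1999) recommended on semantic grounds.

Section 2 covers update and what is known of its complexity. Section 3 defines feasibility and isolates the property that obstructs it. Section 4 gives the lower bounds, and Section 5 the algorithms and the classification. All theorems are proved in the Appendix.

## 2. Background

### 2.1 Formal Preliminaries

Let $\mathbf P$ be a set of $n$ atoms. Formulas are built from literals, $\top$ and $\bot$ using $\wedge$ and $\vee$. An operator defined on a richer syntax is covered by restricting it to these formulas. The *size* of a formula is its number of occurrences of literals and constants, and $atom(\mu)$ is the set of atoms in $\mu$. A *short clause* is a disjunction of one, two or three literals on distinct atoms. A *term* is a consistent set of literals, read as a conjunction.

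A *world* is a map $\omega:\mathbf P\to\{0,1\}$. For a term or literal $t$, the world $\omega[t]$ satisfies $t$ and agrees with $\omega$ on all other atoms. We identify a knowledge base $\psi$ with its set of models $Mod(\psi)$, and a complete knowledge base with its one model.

### 2.2 Belief Update

The postulates of Katsuno and Mendelzon are as follows.

**(U1)** $\psi\diamond\mu\vdash\mu$.

**(U2)** If $\psi\vdash\mu$ then $\psi\diamond\mu=\psi$.

**(U3)** If $\psi$ and $\mu$ are satisfiable then so is $\psi\diamond\mu$.

**(U4)** If $\mu_1$ and $\mu_2$ are equivalent then $\psi\diamond\mu_1=\psi\diamond\mu_2$.

**(U5)** $(\psi\diamond\mu)\wedge\phi\vdash\psi\diamond(\mu\wedge\phi)$.

**(U6)** If $\psi\diamond\mu_1\vdash\mu_2$ and $\psi\diamond\mu_2\vdash\mu_1$ then $\psi\diamond\mu_1=\psi\diamond\mu_2$.

**(U7)** For complete $\psi$, $(\psi\diamond\mu_1)\wedge(\psi\diamond\mu_2)\vdash\psi\diamond(\mu_1\vee\mu_2)$.

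**(U8)** $(\psi_1\vee\psi_2)\diamond\mu=(\psi_1\diamond\mu)\vee(\psi_2\diamond\mu)$.

We build **U1**, **U3** and **U8** into the definition.

**Definition 1** *An* update operator *assigns to each $n$, world $\omega$ and formula $\mu$ a set $\omega\diamond\mu\subseteq Mod(\mu)$ of* outcomes, *nonempty when $\mu$ is satisfiable. We put $\psi\diamond\mu=\bigcup_{\omega\models\psi}\omega\diamond\mu$.*

For a sequence $\sigma=(\mu_1,\dots,\mu_m)$, a *run* is a sequence of worlds $\omega_0,\dots,\omega_m$ with $\omega_i\in\omega_{i-1}\diamond\mu_i$. The iterated update $\psi\diamond\sigma$ consists of the last worlds of the runs that begin in $\psi$.

We use three further conditions, each only where stated.

**(L)** $\omega\diamond l=\{\omega[l]\}$ for every literal $l$.

**(F)** Every world in $\omega\diamond\mu$ agrees with $\omega$ outside $atom(\mu)$.

**(S)** $\pi(\omega\diamond\mu)=\pi\omega\diamond\pi\mu$ for every permutation $\pi$ of the literals that commutes with negation.

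Condition **L** is the one-literal case of what Delgrande et al. (2008) call being *sensible*. The frame condition **F** implies **L**. It says that $\diamond$ is at least as strong as the *standard semantics* of Winslett (1990), and it is a weak requirement of relevance (cf. Parikh, 1999; Aravanis, 2021). The symmetry condition **S** is a form of language independence (cf. Marquis & Schwind, 2014).

The operator $\diamond_{pma}$ of Winslett (1988) selects the models of $\mu$ whose difference from $\omega$ is minimal under inclusion. It satisfies all eight postulates and all three conditions.

To define compositional update, let $T(l)=\{\{l\}\}$, $T(\top)=\{\emptyset\}$, $T(\bot)=\emptyset$, and

$$T(\alpha\vee\beta)=T(\alpha)\cup T(\beta),\qquad T(\alpha\wedge\beta)=\{s\cup t\mid s\in T(\alpha),\ t\in T(\beta),\ s\cup t\text{ consistent}\}.$$

Then $\omega\diamond_c\mu=\{\omega[t]\mid t\in T(\mu)\}$. The variant $\diamond_c^{pi}$ uses the prime implicants of $\mu$ in place of $T(\mu)$. Both are update operators. The first satisfies **U5** and **U7**, and the second satisfies **U4** (Delgrande et al., 2008, Theorems 11 and 13).

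### 2.3 The Complexity of Update

Most earlier results concern particular operators. Eiter and Gottlob (1992) proved that inference after one $\diamond_{pma}$ update is $\Pi_2^p$-complete, and found a tractable case with Horn formulas and an update of bounded size. Gogic, Papadimitriou, and Sideri (1998) pointed out that this case does not survive iteration, and proposed maintaining approximations instead. Eiter and Gottlob (1996) and Liberatore (2000) treated further problems and operators. Closest to our setting, Cadoli, Donini, Liberatore, and Schaerf (1999) studied the size of a changed knowledge base, including after a sequence of bounded changes. Their lower bounds are proved for specific operators under complexity assumptions.

Some results cover whole classes. Schwind, Konieczny, Lagniez, and Marquis (2020) determined the complexity of an inference problem for all Darwiche-Pearl revision operators. Delgrande et al. (2008, Theorem 20) showed that no sensible update operator has results of polynomial size unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Their proof uses an update of unbounded size and asks for the entire result. Since it applies to $\diamond_c$ too, it does not separate one set of postulates from another.

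It is also known that belief change can simulate computation. Sauerwald and Beierle (2022) constructed revision operators that simulate Turing machines, and belief tracking is hard for actions with conditional effects (Bonet & Geffner, 2014). In those results the author of the simulation chooses the transitions. In ours the operator chooses them, and the simulation has to work for every choice.

## 3. The Approach

### 3.1 Intuitions

An operator that leaves a world alone when the update is already true there must, in effect, test the update in that world. The result of the test can leave a trace.

**Example 1** *Suppose that $\psi\vdash\neg f$, and let $\mu=\neg x\vee\neg y\vee f$. Then $f$ is consistent with $\psi\diamond_{pma}\mu$ exactly when $x\wedge y$ is consistent with $\psi$. By contrast, $f$ is consistent with $\psi\diamond_c\mu$ for every satisfiable $\psi$.*

So under $\diamond_{pma}$, a question about one atom after the update is a question about two atoms before it. After many updates, it can be a question about a whole model. For a general operator, however, this device may fail.

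**Example 2** *At each world $\omega$, rank the atoms by importance in an arbitrary way. Order all worlds lexicographically by their differences from $\omega$, and let $\omega\diamond\mu$ consist of the least model of $\mu$. This operator satisfies* **U1**–**U8** *and* **F**. *It repairs a false clause by changing the least important atom. In Example 1 it may therefore change $x$ and leave no trace in $f$.*

The ranking in Example 2 may be reshuffled whenever any atom changes, including the atoms that hold the data. All that we can rely on is that one of the three atoms must change. Our proofs use this by placing the data at random among many other atoms, whose values are then set so as to obtain the desired repair.

### 3.2 Feasible Operators

We measure memory without reference to any representation language.

**Definition 2** *A* $k$-tracker *for $\diamond$ on $n$ atoms consists of a finite set of states and three functions. The first maps a knowledge base to a state. The second maps a state and an update of size at most $k$ to a state. The third maps a state and a query $\phi$ of size at most $k$ to an answer. After reading $\psi$ and $\sigma$, the tracker must say correctly whether $\psi\diamond\sigma\vdash\phi$.*

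*A* literal tracker *need only handle short clauses as updates and literals as queries. The* memory *of a tracker is the binary logarithm of its number of states.*

The three functions need not be efficient, or even computable uniformly in $n$.

**Definition 3** *An operator is* compact *if, for each fixed $k$, it has $k$-trackers with memory polynomial in $n$. It is* tractable *if, for each fixed $k$, one can decide $\psi\diamond\sigma\vdash\phi$ in polynomial time when $\psi$ is in disjunctive normal form and $\phi$ and all updates have size at most $k$.*

Here and below, $n$ is part of the input, in unary. For lower bounds on time we use a very special case:

$\mathrm{LIT}(\diamond)$: given $n$, a sequence $\sigma$ of short clauses and a literal $l$, decide whether $\top\diamond\sigma\vdash l$.

### 3.3 Inertia

All of our lower bounds come from one property.

**Definition 4** *An operator is* inertial *if, for every $n\ge4$, world $\omega$ and short clause $C$:*

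1. *if $\omega\models C$ then $\omega\diamond C=\{\omega\}$; and*
2. *every world in $\omega\diamond C$ agrees with $\omega$ outside $atom(C)$.*

**Theorem 1** *An update operator is inertial if it satisfies any of the following:*

1. **L**, **U4** *and* **U5**;
2. **F** *and* **U2**;
3. **F** *and* **U6**;
4. **F**, **S**, **U4** *and* **U7**.

The first three parts are simple, and are close to arguments that Herzig and Rifi (1999) used in criticizing these postulates. The last part takes more work.

With an inertial operator, we can *set* an atom to a chosen value by a literal update. We can also form gates, as follows. For a set $K$ of three atoms and $b\in\{0,1\}$, fix a short clause $C_b(K)$ that is false exactly when all atoms of $K$ have value $b$. For $f\in K$, let $A_b(K,f)$ be the set of assignments $z$ to $\mathbf P\setminus K$ with this property: the world that extends $z$ by the value $b$ on $K$ has an outcome under $C_b(K)$ in which $f$ has value $1-b$. Since some atom of $K$ must change,

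$$\bigcup_{f\in K}A_b(K,f)=\{0,1\}^{\mathbf P\setminus K}.\tag{1}$$

We call $(K,f,b)$ a *gate*. Its *output* is $f$, which is *on* when it has value $1-b$. Its *inputs* are the other two atoms of $K$, which are *on* when they have value $b$.

**Observation 1** *Let $\diamond$ be inertial. An update by $C_b(K)$ changes nothing unless both inputs are on and the output is off. In that case only atoms of $K$ change, and some outcome turns the output on iff the values outside $K$ lie in $A_b(K,f)$. In particular, the update never turns an input on or the output off.*

## 4. Analysis of Inertial Operators

We begin with memory.

**Theorem 2** *There are absolute constants $c>0$ and $n_0$ such that, for every inertial operator and every $n\ge n_0$, each literal tracker has memory at least $2^{cn}$.*

A tracker can always store the set of models in $2^n$ bits, so the bound is optimal apart from the constant $c$, which we have not tried to improve. The proof finds exponentially many worlds, each of which can be told apart from all the others by a sequence of short clauses and one literal query. The tracker must remember, for each of them, whether it was a model.

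Those sequences depend on the world being sought. A reduction from satisfiability does not know that world, and so needs a different argument. It uses gates that succeed with constant probability and makes up for their failures by repetition.

**Theorem 3** *For every inertial operator, $\mathrm{NP}\subseteq\mathrm{RP}^{\mathrm{LIT}(\diamond)}$. In particular, if $\mathrm{LIT}(\diamond)\in\mathrm P$ then $\mathrm{NP}=\mathrm{RP}$.*

With the first part of Theorem 1, these give the impossibility theorem.

**Corollary 1** *Let $\diamond$ satisfy* **L** *and the Katsuno-Mendelzon postulates. Then its literal trackers need $2^{\Omega(n)}$ bits, and it is not tractable unless $\mathrm{NP}=\mathrm{RP}$. Postulates* **U2**, **U6** *and* **U7** *are not needed for this conclusion.*

For symmetric operators we can dispense with randomness, and also with the large initial knowledge bases used in Theorem 2.

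**Theorem 4** *Let $\diamond$ be inertial and satisfy* **S**.

1. *$\mathrm{LIT}(\diamond)$ is coNP-hard under deterministic polynomial-time Turing reductions.*
2. *For $n\ge9$, every literal tracker has memory at least $2^{\lfloor(n-7)/2\rfloor}$, even if it need only be correct for the initial knowledge base $\top$.*

## 5. Algorithms and the Feasible Postulates

### 5.1 Tracking Compositional Update

Delgrande et al. (2008) maintain a disjunctive normal form, which may grow by a constant factor at every bounded update. Small queries do not require this. The terms applied by compositional update do not depend on the world, so the update commutes with forgetting. Each small set of atoms can therefore be followed separately, much as in filtering and tracking methods for simple actions (Amir & Russell, 2003; Bonet & Geffner, 2014).

**Algorithm** $Track_k(\psi,\sigma)$

1. **for each** $Q\subseteq\mathbf P$ with $|Q|\le k$: $\quad M_Q\leftarrow\{\omega|_Q\mid\omega\models\psi\}$
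2. **for each** $\mu$ in $\sigma$, in order, and **each** such $Q$: $\quad M_Q\leftarrow\{\nu[t|_Q]\mid\nu\in M_Q,\ t\in T(\mu)\}$
3. answer *yes* to a query $\phi$ iff every member of $M_{atom(\phi)}$ satisfies $\phi$

Here $t|_Q$ is the part of $t$ on atoms of $Q$. For $\diamond_c^{pi}$, the prime implicants replace $T(\mu)$.

**Theorem 5** *The operators $\diamond_c$ and $\diamond_c^{pi}$ satisfy* **F** *and* **S**, *and are compact and tractable. For literal queries, $2n$ bits suffice whatever the size of the updates.*

### 5.2 The Classification

**Theorem 6** *For $\mathcal U\subseteq\{\mathbf{U2},\mathbf{U4},\mathbf{U5},\mathbf{U6},\mathbf{U7}\}$, the following are equivalent:*

1. *some compact update operator satisfies* **F**, **S** *and $\mathcal U$;*
2. *$\mathcal U\subseteq\{\mathbf{U5},\mathbf{U7}\}$ or $\mathcal U\subseteq\{\mathbf{U4}\}$;*
3. *one of $\diamond_c$ and $\diamond_c^{pi}$ satisfies $\mathcal U$.*

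*If $\mathrm P\ne\mathrm{NP}$, the same holds with "tractable" in place of "compact".*

Every $\mathcal U$ is logically consistent with **F** and **S**, as $\diamond_{pma}$ shows, so the obstruction is purely computational. The theorem classifies sets of postulates, and does not say that the two operators are the only ones attaining them. For instance, the standard semantics also satisfies **U5** and **U7**.

### 5.3 The Role of the Assumptions

Condition **L** cannot be dropped from Corollary 1. Let $\omega\diamond\mu$ be $\{\omega\}$ if $\omega\models\mu$, and $Mod(\mu)$ otherwise. This operator satisfies **U1**–**U8**. It is compact and tractable, because $\psi\diamond\mu$ is $\psi$ when $\psi\vdash\mu$ and is $\mu$ otherwise. It achieves this by discarding all old beliefs whenever anything new is reported.

Postulate **U8** also matters. Delgrande et al. (2008) note that **U2** can be imposed on $\diamond_c$ by skipping any update that is already believed. For bounded updates, $Track_k$ can make that test, so the modified operator remains feasible. However, it violates **U8**.

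Last, the number three in the definition of a short clause cannot be lowered.

**Theorem 7** *When restricted to updates with at most two atoms, $\diamond_{pma}$ is compact and tractable.*

## 6. Conclusion

We have shown that the cost of iterated Katsuno-Mendelzon update does not come from a poor choice of orderings. Once updates by literals behave as expected, every choice needs exponential memory, and is intractable unless $\mathrm{NP}=\mathrm{RP}$. Among symmetric operators that satisfy the frame condition, the two compositional operators keep as many postulates as a compact operator can.

Symmetry enters the exclusion of only one combination, **U4** with **U7**. We do not know whether a compact or tractable operator can satisfy these two postulates and **F** without being symmetric. It is also open whether the reduction in Theorem 3 can be made deterministic, and whether Theorem 2 holds from the initial knowledge base $\top$ without **S**.

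## Appendix A. Proof of Theorems

**Proof 1.**

*Part 1.* Let $\omega'\in\omega\diamond C$, and let $l$ be any literal of $C$ true in $\omega'$. There is at least one. Since $C\wedge l$ is equivalent to $l$, conditions **U5**, **U4** and **L** give $\omega'=\omega[l]$. This proves the second requirement of Definition 4. If $\omega$ satisfies a literal $l_0$ of $C$, then so does $\omega[l]$, because $C$ has no complementary literals. The same argument applied to $l_0$ gives $\omega'=\omega[l_0]=\omega$.

*Part 2* is immediate.

*Part 3.* By **F**, $\omega\diamond\top=\{\omega\}$. If $\omega\models C$, then $\omega\diamond\top\vdash C$ and $\omega\diamond C\vdash\top$. So **U6** gives $\omega\diamond C=\{\omega\}$.

*Part 4.* Fix $\omega$, and name each world by the set of atoms on which it differs from $\omega$. Say that $\mu$ *permits* $D$ if $D\in\omega\diamond\mu$. For $D\ne\emptyset$, let $N(D)$ be the set of worlds that falsify every formula permitting $D$. We need three facts.

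(i) *No member of $N(D)$ contains $D$.* The term stating that every atom of $D$ differs from $\omega$ permits $D$, by **F**. It holds in every superset of $D$.

(ii) *$N(D)$ is nonempty.* Take one representative of each equivalence class of formulas permitting $D$. By **U7**, their disjunction permits $D$. It is not a tautology, since by **U4** and **F** a tautology permits only $\emptyset$. Any world that falsifies it lies in $N(D)$.

(iii) *$N(\rho D)=\rho N(D)$ for each permutation $\rho$ of $\mathbf P$.* Apply **S** to the renaming that sends the literal of $\omega$ on each atom $a$ to the literal of $\omega$ on $\rho(a)$. This renaming fixes $\omega$.

Now suppose that a short clause $C$ holds in $\omega$ and permits some $D\neq\emptyset$. Put $K=atom(C)$, so that $D\subseteq K$. There is a nonempty $E\subseteq K$ such that a world $Z$ falsifies $C$ iff $Z\cap K=E$. Thus $Z\cap K=E$ for all $Z\in N(D)$.

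By (ii), and (iii) for permutations within $D$, the set $E\cap D$ is either $\emptyset$ or $D$. By (i) it is $\emptyset$. Hence $|D|\le2$, and some atom $x\notin D$ belongs to every member of $N(D)$. Transposing $x$ with any other atom outside $D$, we see from (iii) that this atom also belongs to every member. So $N(D)=\{\mathbf P\setminus D\}$.

As $n\ge4$, there is a set $D'$ disjoint from $D$ and of the same size. By (iii), $N(D')=\{\mathbf P\setminus D'\}$. Let $\mu$ be a formula on the atoms $D\cup D'$ that holds in $Z$ iff $Z\cap(D\cup D')$ is $D$ or $D'$. By **F**, it permits $D$ or $D'$. But it holds in both $\mathbf P\setminus D$ and $\mathbf P\setminus D'$, a contradiction. □

A set $A\subseteq\{0,1\}^V$ *shatters* $W\subseteq V$ if every assignment to $W$ extends to a member of $A$. We use the form of the Sauer-Shelah lemma due to Pajor (1985): $A$ shatters at least $|A|$ subsets of $V$. A *$p$-random* set contains each element independently with probability $p$. The next proof uses the device of independent copies from Bollobás and Thomason (1987).

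**Lemma 1** *Let $|A|\ge2^{|V|}/3$ and $0<p\le1/4$. A $p$-random subset of $V$ is shattered by $A$ with probability at least $1-5p$.*

**Proof of Lemma 1.** Let $m=\lfloor1/(2p)\rfloor\ge1/(4p)$. By Pajor's lemma, a $\frac12$-random set is shattered with probability at least $1/3$. Subsets of shattered sets are shattered. The union of $m$ independent $p$-random sets is $q$-random for some $q\le1/2$, so with probability at least $1/3$ all $m$ sets are shattered. Each is therefore shattered with probability at least $3^{-1/m}\ge1-4p\ln3\ge1-5p$. □

**Proof 2.**

Let $n\ge10^9$, and let $s=2^{d-1}$ be the largest power of two not exceeding $n/10^9$. Put

$$p_j=10^{-6}(2/3)^j\quad(0\le j\le d),\qquad s_j=s/2^j\quad(0\le j<d).$$

Let $b_j=1$ for even $j$ and $b_j=0$ for odd $j$. By (1), for each triple $K$ and value $b$ we can fix an atom $h_b(K)\in K$ with $|A_b(K,h_b(K))|\ge2^{n-3}/3$.

**STEP 1: Finding reliable gates.**

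Give each atom $a$ an independent uniform number $u_a\in[0,1]$, and let $X_j=\{a\mid u_a\le p_j\}$. Call a triple $K\subseteq X_j$ *$j$-reliable* if $A_{b_j}(K,h_{b_j}(K))$ shatters $X_j\setminus K$. Let $R_j$ be the number of triples in $X_j$ that are not $j$-reliable. The set $X_j\setminus K$ is independent of the event $K\subseteq X_j$, so Lemma 1 gives

$$\mathbb E\,R_j\le\binom n3p_j^3\cdot5p_j\le\tfrac56n^3p_j^4.$$

We define sets $Y_j\subseteq X_j$, beginning with $Y_0=X_0$. For $j<d$ and $f\in Y_j$, let $G_j(f)$ be the graph on $Y_j\setminus\{f\}$ in which $\{x,y\}$ is an edge iff $K=\{x,y,f\}$ is $j$-reliable and $h_{b_j}(K)=f$. Let $B_j$ be the set of $f\in Y_j$ for which $G_j(f)$ has no matching with $5s_j$ edges. Put

$$Y_{j+1}=(Y_j\setminus B_j)\cap X_{j+1}.$$

We claim that $Y_d\ne\emptyset$ for some choice of the numbers $u_a$.

Write $m=|B_j|$. For $f\in B_j$, the endpoints of a maximal matching form a vertex cover of $G_j(f)$ with fewer than $10s_j$ vertices. Thus $G_j(f)$ has at most $10s_jm$ edges inside $B_j$. Counting the triples in $B_j$ gives

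$$\binom m3\le10s_jm^2+R_j.$$

If $m\ge150s_j$, then $\binom m3\ge m^3/7$ and $10s_jm^2\le m^3/15$, whence $m^3\le14R_j$. In all cases, then, $m\le150s_j+(14R_j)^{1/3}$. By concavity,

$$\mathbb E|B_j|\le150s_j+3np_j^{4/3}.$$

The set $B_j$ is determined by $X_0,\dots,X_j$. Given these sets, each member of $X_j$ lies in $X_d$ with probability $p_d/p_j$. Since $Y_d=X_d\setminus\bigcup_{j<d}B_j$,

$$\frac{\mathbb E|Y_d|}{np_d}\ \ge\ 1-\sum_{j<d}\frac{\mathbb E|B_j|}{np_j}\ \ge\ 1-0.15\sum_{j\ge0}(3/4)^j-0.03\sum_{j\ge0}(2/3)^{j/3}\ \ge\ 1-0.6-0.24>0.$$

This proves the claim. Fix such a choice and an atom $g\in Y_d$.

**STEP 2: Building many trees.**

Put $H_d=\{g\}$. Suppose that $H_{j+1}\subseteq Y_{j+1}$ has $s_j$ elements. For each $f\in H_{j+1}$, fix a matching with $5s_j$ edges in $G_j(f)$. Choose one edge from each matching in turn, avoiding $H_{j+1}$ and the edges already chosen at this stage. Fewer than $3s_j$ atoms are to be avoided, so each turn offers at least $2s_j$ choices. The chosen endpoints form a set $H_j\subseteq Y_j$ with $2s_j$ elements. We obtain $s_j$ gates $(\{x,y,f\},f,b_j)$ on disjoint $j$-reliable triples, with inputs $H_j$ and outputs $H_{j+1}$.

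Fix these choices down to $H_1$, and fix the matchings for the last stage. That stage can be completed in at least $(2s)^s$ ways. A given set of $2s$ atoms contains at most $s$ edges of each matching, so it arises as $H_0$ in at most $s^s$ ways. Hence the family $\mathcal H$ of possible sets $H_0$ has at least $2^s$ members, all of the same size. Fix one tree of gates for each member.

**STEP 3: Testing for a world.**

Let $\chi_H$ be the world whose true atoms are those in $H$. For $H\in\mathcal H$, define a sequence $\tau_H$ with stages $j=0,\dots,d-1$. Stage $j$ first sets all atoms of $H_{j+1}$ to $b_j$, turning the outputs off. Then, for each gate $(K,f,b_j)$ of that stage, it sets the atoms outside $X_j$ to certain values and updates by $C_{b_j}(K)$.

We choose these values while following one run from $\chi_H$. The invariant is that all atoms of $H_j$ have value $b_j$ when stage $j$ begins. When a gate is reached, its inputs are on and its output is off, since the triples of the stage are disjoint and lie in $X_j$. By reliability, the current values on $X_j\setminus K$ extend to a member of $A_{b_j}(K,f)$. Set the atoms outside $X_j$ accordingly, and follow an outcome that turns $f$ on. Then $f$ has value $1-b_j=b_{j+1}$, which maintains the invariant. The run ends with $g=b_d$.

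Now consider any run of the fixed sequence $\tau_H$. By Observation 1, if all of $H_{j+1}$ has value $b_{j+1}$ after stage $j$, then all of $H_j$ had value $b_j$ before it. So a run that ends with $g=b_d$ must begin with all of $H$ true. For $H'\in\mathcal H\cup\{\emptyset\}$, it follows that $\chi_{H'}\diamond\tau_H$ is consistent with $g=b_d$ iff $H'=H$.

For $\mathcal F\subseteq\mathcal H$, let $\psi_{\mathcal F}$ have the models $\chi_H$ with $H\in\mathcal F\cup\{\emptyset\}$. Then $\psi_{\mathcal F}\diamond\tau_H$ entails the literal expressing $g\ne b_d$ iff $H\notin\mathcal F$. A literal tracker must therefore give these $2^{|\mathcal H|}$ knowledge bases distinct states. Its memory is at least $|\mathcal H|\ge2^s\ge2^{n/(2\cdot10^9)}$. □

**Proof 3.**

We give a randomized algorithm for satisfiability with an oracle for $\mathrm{LIT}(\diamond)$. Its use of redundant copies is in the spirit of the amplification method of Valiant (1984).

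Let $\beta$ be in conjunctive normal form. By repeating literals and clauses, write $\beta$ as a complete binary tree of $\wedge$ and $\vee$ with literals at the leaves, of depth $1\le d=O(\log|\beta|)$. Expand this tree recursively, so that each inner node has 64 *pairs* of children, all of them separate copies:

- a node for $\alpha_1\wedge\alpha_2$ has 64 pairs of the form $(\alpha_1,\alpha_2)$;
- a node for $\alpha_1\vee\alpha_2$ has 32 pairs $(\alpha_1,\alpha_1)$ and 32 pairs $(\alpha_2,\alpha_2)$.

Under any assignment, a false inner node has no pair of true children, and a true one has at least 32. The expanded tree has $r\le2\cdot128^d$ nodes. Put

$$n=10^8r^425^d,\qquad N=n/5^d,$$

both polynomial in $|\beta|$. Let $b_j$ be as in Proof 2.

**STEP 1: Choosing atoms for each height.**

Let $q_j(f;x,y)$ be the density of $A_{b_j}(\{x,y,f\},f)$ if the three atoms are distinct, and $0$ otherwise. Put $L_0=\mathbf P$. Given $L_j$ with $|L_j|\ge n/5^j$, let $Q_j(f)$ be the mean of $q_j(f;x,y)$ over independent uniform $x,y\in L_j$. By (1), the mean of $Q_j$ over $L_j$ is at least $(1-3/|L_j|)/3\ge0.33$. Since $Q_j\le1$, at least a fifth of $L_j$ has $Q_j(f)\ge0.16$.

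One oracle call decides whether $z\in A_b(K,f)$: set all the atoms, update by $C_b(K)$, and ask whether $f=b$ is entailed. So by sampling we can estimate each $Q_j(f)$ to within $0.01$. Let $L_{j+1}$ consist of the $f\in L_j$ whose estimate is at least $0.15$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $0.99$. In that case, for all $j<d$,

$$|L_{j+1}|\ge n/5^{j+1}\ge N,\qquad Q_j(f)\ge0.14\quad\text{for }f\in L_{j+1}.\tag{2}$$

The algorithm rejects if some $L_j$ is smaller than (2) requires.

**STEP 2: The query.**

Give each node $v$ of height $j$ an independent uniform *label* $a_v\in L_j$. Reject if two labels coincide. Such a node is *on* when its label has value $b_j$. A pair $(x,y)$ of children of a node $v$ of height $j+1$ gives the gate $(\{a_x,a_y,a_v\},a_v,b_j)$. Form $\sigma$ in three phases.

1. Update by $\neg a_x\vee\neg a_y$ for every two leaves $x,y$ that carry complementary literals.
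2. Set every inner node off.
3. Take the gates in order of increasing height. For each, set all atoms that are not labels to fresh independent uniform values, and then update by the clause of the gate.

Accept iff $\top\diamond\sigma$ does not entail that the root is off.

**STEP 3: An unsatisfiable formula is never accepted.**

Consider any run. In the first phase, inertia allows atoms to change only from true to false, so all clauses of that phase hold at its end. Hence some assignment $\theta$ satisfies the literals of all leaves that are then on. By Observation 1, no leaf turns on afterwards. In the third phase, an inner node turns on only when a pair of its children is on. By induction, every node that is on during that phase is true under $\theta$. So acceptance implies that $\beta$ is satisfiable.

**STEP 4: The values of the labels hardly affect a gate.**

Assume (2) from now on. Call the labelling *regular* if its labels are distinct and the following holds for each gate $(K,f,b)$: conditioning on any assignment to the labels outside $K$ changes the density of $A_b(K,f)$ by at most $0.01$. We show that the labelling is regular with probability at least $0.98$.

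Fix a gate, and condition on its three labels, assumed distinct. Let $W$ be the set of the other nodes' labels that lie outside $K$. Write the indicator function of $A_b(K,f)$ as

$$h(z)=\sum_{S\subseteq\mathbf P\setminus K}\hat h(S)(-1)^{\sum_{a\in S}z_a}.$$

By Parseval's identity, $\sum_S\hat h(S)^2\le1$. Fixing the values on $W$ changes the mean of $h$ by at most

$$\Delta=\sum_{\emptyset\ne S\subseteq W}|\hat h(S)|.$$

The other labels are independent, and each equals a given atom with probability at most $1/N$. Hence $\Pr[S\subseteq W]\le(r/N)^{|S|}$. Since $nr^2/N^2=10^{-8}r^{-2}$, the Cauchy-Schwarz inequality gives

$$\mathbb E\Delta\le\big((1+r^2/N^2)^n-1\big)^{1/2}\le1.5\cdot10^{-4}/r.$$

By Markov's inequality, $\Pr[\Delta>0.01]\le0.015/r$. There are fewer than $r$ gates, and two labels coincide with probability at most $r^2/N<0.005$. The claim follows.

**STEP 5: A satisfiable formula is often accepted.**

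Let $\theta$ satisfy $\beta$, and fix a regular labelling. Begin with a fixed world in which a leaf is on iff it is true under $\theta$. The first phase leaves this world unchanged. Continue the run by a fixed rule that, at each gate, takes an outcome with the output on whenever there is one.

Say that a gate $(K,f,b)$ *succeeds* if the values outside $K$ lie in $A_b(K,f)$ when its clause is applied. Say that a node is *supported* if it is a true leaf, or has a pair of supported children whose gate succeeds. By Observation 1 and induction on height, a supported node is on once its own gates have been applied, and stays on until its single use as an input. So the algorithm accepts if the root is supported.

Let $q$ be the density associated with a gate. Whatever happened at earlier gates, regularity and the fresh random values make this gate succeed with probability at least $\max(0,q-0.01)$. Support is monotone in the set of successful gates. Coupling the gates one at a time, we see that the root is supported with at least the probability it would have if they succeeded independently with exactly these probabilities.

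Consider this independent experiment with random labels, regular or not. We claim that a true node is supported with probability at least $1/2$, conditional on any value of its label. This is clear for leaves. Let $v$ be a true node of height $j+1$ with label $f$, and consider one of its pairs of true children. By induction and (2), both children are supported and their gate succeeds with probability at least

$$\tfrac14\,(Q_j(f)-0.01)\ge\tfrac1{32}.$$

Given $f$, these events are independent for different pairs. There are at least 32 such pairs, and $1-(31/32)^{32}>1/2$. This proves the claim.

Allowing for irregular labellings and inaccurate estimates, the algorithm accepts with probability at least $0.99\,(0.5-0.02)>0.4$. Two independent trials raise this above $1/2$. □

**Proof 4.**

Fix $n$. Any two pairs consisting of a three-literal clause and a world falsifying it are related by a renaming that preserves the positions in the clause. By **S**, there is therefore a nonempty set $D$ of positions such that making exactly those literals true is always an outcome for a falsified clause.

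List the three positions with those of $D$ first, and write $[l_1,l_2,l_3]$ for the clause with $l_i$ in the $i$th listed position. When this clause is false, some outcome makes exactly $l_1,\dots,l_{|D|}$ true.

Reserve four scratch atoms $g_1,g_2,h,h'$, and call the other atoms *registers*. For a register $x$ and $g\in\{g_1,g_2\}$, let $Copy(x,g)$ be the sequence

$$\neg g,\quad\neg h,\quad\neg h',\quad[g,h,\neg x],\quad[x,h',\neg h].$$

It changes only $x,g,h,h'$. If $x$ is false at the start, the last two clauses hold when they are reached, so every run ends with $x$ and $g$ false. If $x$ is true, some run ends with both true. Indeed, for $|D|\le2$ the fourth update can make $g$ true and leave $x$ true, and the fifth then does nothing. For $|D|=3$ the fourth can make $g,h$ true and $x$ false, and the fifth can then restore $x$.

Consider programs on the registers with two kinds of instruction. The instruction $f:=0$ is translated as the update $\neg f$. The instruction $f:=f\vee(x\wedge y)$, where $f\notin\{x,y\}$ and possibly $x=y$, is translated as

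$$Copy(x,g_1),\quad Copy(y,g_2),\quad[f,\neg g_1,\neg g_2].$$

On the registers, every run of a translation ends pointwise at or below the result of the instruction, and some run ends exactly at it. The instructions are monotone, so both statements extend to whole programs.

Take registers $p_i,q_i$ for $1\le i\le r$, and update $\top$ by each clause $\neg p_i\vee\neg q_i$. By inertia, the result is the conjunction of these clauses. Call its models *admissible*. If the translation of a program is now applied, a register can be true at the end iff the program makes it true from some admissible world.

*Part 1.* Let $\beta$ be in conjunctive normal form, with $r$ variables. Represent the positive and negative literals of the $i$th variable by $p_i$ and $q_i$. A program of polynomial length evaluates the resulting monotone formula into a register $f$, clearing its work registers before use. The final knowledge base entails $\neg f$ iff $\beta$ is unsatisfiable.

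The reduction need not know $D$. The upper bound on runs used only inertia, so it holds for all six listings of the positions, and at least one listing is suitable. Thus $\beta$ is unsatisfiable iff $\neg f$ is entailed in all six instances.

*Part 2.* Let $r=\lfloor(n-7)/2\rfloor$, which leaves three further registers $f,u,v$. For $a\in\{0,1\}^r$, let $t_a$ be the conjunction of the $p_i$ with $a_i=1$ and the $q_i$ with $a_i=0$. An admissible world satisfies at most one $t_a$, and each $t_a$ holds in some admissible world. Any conjunction of registers other than $u,v$ can be computed by accumulating it alternately in $u$ and $v$.

For $E\subseteq\{0,1\}^r$, let $\sigma_E$ consist of the initial clauses and the translation of a program computing $\bigvee_{a\in E}t_a$ into $f$. Let $\tau_a$ translate a program computing $f\wedge t_a$ into $u$. Then $(\top\diamond\sigma_E)\diamond\tau_a\vdash\neg u$ iff $a\notin E$. So the $2^{2^r}$ sequences $\sigma_E$ must lead to distinct states. □

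**Proof 5.**

Both $T(\mu)$ and the prime implicants of $\mu$ use only atoms of $\mu$ and commute with renaming. This gives **F** and **S**.

Since $\omega[t]|_Q=(\omega|_Q)[t|_Q]$, induction shows that $M_Q$ is always the set of restrictions to $Q$ of the current models. So $Track_k$ is correct. For fixed $k$ it stores $O(n^k)$ bits, and the sets $M_Q$ with $|Q|=1$ take two bits each. The initial sets can be read off a disjunctive normal form term by term. An update of size at most $k$ has boundedly many terms and prime implicants, so each step takes polynomial time. □

**Proof 6.**

Statement 2 implies statement 3 by the results recalled in Section 2.2. Statement 3 implies both versions of statement 1 by Theorem 5.

If statement 2 fails, then $\mathcal U$ contains **U2**, or **U6**, or both **U4** and **U5**, or both **U4** and **U7**. Since **F** implies **L**, Theorem 1 shows that every operator satisfying **F**, **S** and $\mathcal U$ is inertial. By Theorem 4 it is not compact, and it is not tractable unless $\mathrm P=\mathrm{NP}$. □

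**Proof 7.**

For each term with at most $k$ literals, store whether it is consistent with the current knowledge base. These bits answer all queries of size at most $k$, and are easily initialized from a disjunctive normal form. To maintain them, it suffices to express the set of worlds having an outcome that satisfies such a term $t$ as a union of terms no longer than $t$.

Let $K=atom(\mu)$, and split $t$ into its part $t_1$ on $K$ and the remainder $t_2$. The worlds in question are those that satisfy $t_2$ and whose restriction to $K$ lies in a set $E$ determined by $\mu$ and $t_1$.

If $t_1$ is empty, $E$ contains all assignments or none. If $t_1$ mentions all of $K$, then $E$ is a union of terms of length $|t_1|$. In the remaining case, $|K|=2$ and $t_1=\{l\}$. If $\mu\wedge l$ is unsatisfiable, $E$ is empty. Otherwise, take any assignment satisfying $l$. Its difference from a model of $\mu\wedge l$ includes a minimal difference from a model of $\mu$, and that model also satisfies $l$. So $E$ contains both assignments that satisfy $l$. It is therefore defined by $l$, by a two-literal clause, or by $\top$, and each of these is a union of terms of length at most one. □
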